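# A Plane-Wave Test for the Deformation Stability of Kernel Warping, with a Sharp Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping builds invariances into a representation through a data-dependent linear operator. Its stability analysis rests on the commutator of this operator with a deformation, which Ma, Ganapathiraman and Zhang bounded for Lipschitz integral kernels on bounded domains. We replace both assumptions by a test on infinitesimal sinusoidal deformations, which every operator obeying a bound of their form must pass. If a bounded operator on $L^2(\mathbb R^d,\mathcal H)$ passes the test with constants $(a,b)$, then its commutator with any bounded deformation $\tau$ satisfying $\|\nabla\tau\|_\infty\le\epsilon\le1/2$ has norm at most
$$C_d\big(a\,\epsilon\log(2+\min\{m,1/\epsilon\})+b\|\tau\|_\infty\big).$$
Here $m\le\infty$ is the rank of the operator, and for a warp it can be taken to be the number of invariances. A refinement of the logarithm recovers the earlier theorem. We construct warps showing that the logarithmic factor has the optimal order in both $m$ and $\epsilon$.

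## 1 Introduction

A useful image representation should change little when the image is slightly deformed. Mallat [2] formalized this requirement through the operators $L_\tau x(u)=x(u-\tau(u))$, and Bietti and Mairal [3] verified it for convolutional kernel networks (CKNs). Ma, Ganapathiraman and Zhang [1] inserted *warping operators* $W$ between the layers of a CKN, in order to encode invariances specified by data. They reduced the stability of the resulting network to the commutator $[W,L_\tau]=WL_\tau-L_\tau W$, and their Theorem 4 gives
$$\|[W,L_\tau]\|\le C_1\|\nabla\tau\|_\infty+C_2L_w\|\tau\|_\infty.\tag{1}$$
It assumes an $L_w$-Lipschitz integral kernel on a bounded domain $\Omega$, and its constants depend on $\Omega$.

Kernel smoothness can be a poor measure of stability. A convolution commutes with every translation, yet (1) charges it $L_w\|\tau\|_\infty$, and $L_w$ grows with the frequencies involved. Singular kernels and unbounded domains are not covered.

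In this paper we show that the best constants in a bound of the form (1) can be read off from the response of $W$ to plane waves. For a warp with $m$ invariances, this determines the translation coefficient up to a constant depending on the dimension, and the gradient coefficient up to a further factor $\log(2+m)$. For an arbitrary bounded operator that passes the test, the loss is at most $\log(2+1/\epsilon)$ on deformations with $\|\nabla\tau\|_\infty\le\epsilon\le1/2$. Neither loss can be reduced. For the finite warps that prove this, the constant in (1) grows like a power of $m$, while ours grows like $\log m$.

**Related work.** The estimates in [2, 3], and later ones under weaker regularity [4] or for averaged dyadic shifts [5], concern operators built from prescribed filters or wavelets. For smooth Fourier multipliers, the commutator theorems of Calderón [6] and Coifman and Meyer [7] handle Lipschitz deformations without loss. A data-dependent warp need not have either structure, and our main theorem assumes neither. For convolutions, our test resembles the integral Lipschitz condition on graph filters of Gama, Bruna and Ribeiro [8].

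Logarithmic losses are familiar for Lipschitz functions of self-adjoint operators. From that theory we borrow the combination of dyadic approximation with an operator Bernstein inequality, as used by Aleksandrov and Peller [9]. We also use the Schatten-class theorem of Potapov and Sukochev [10], in the sharp form of [11].

Frank [12] recently showed that the commutator of a function of position with a function of momentum is not controlled by their Lipschitz constants. The convolutional part of our lower bound is an instance of that phenomenon, and we claim no priority for it. Like his construction, it relies on Riesz products, in the manner used for Ornstein's non-inequalities [13, 14]. We give a full proof because we need an explicit rate for warps of finite rank and deformations of finite size.

## 2 Preliminaries

Feature maps belong to $L^2=L^2(\mathbb R^d,\mathcal H)$, where $\mathcal H$ is a separable Hilbert space. We write $H^1$ and $H^2$ for the corresponding Sobolev spaces. Real spaces are complexified, which preserves operator norms.

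**Kernel warping.** Let $z_1,\dots,z_m\in L^2$ represent invariance functionals, and put $\Sigma=\sum_i z_i\otimes z_i$. Warping [1] replaces the squared norm $\|g\|^2$ of a predictor by $\|g\|^2+\sum_i|\langle z_i,g\rangle|^2$. On features this amounts to applying
$$W=(I+\Sigma)^{-1/2}.$$
We call $W$ a *warp* for any bounded positive semidefinite $\Sigma$, which allows infinitely many invariances. Imposing the same functionals at every location makes $\Sigma$ and $W$ translation invariant.

It is convenient to work with $K=I-W$. This operator has norm at most one and rank at most $m$, and $\|[K,L_\tau]\|=\|[W,L_\tau]\|$.

**Notation.** A *deformation* is a bounded Lipschitz map $\tau:\mathbb R^d\to\mathbb R^d$ with $\|\nabla\tau\|_\infty\le1/2$. Scalar functions act by multiplication, and juxtaposition means composition. Thus $\partial_jf$ is a composition of two operators, whereas $(\partial_jf)$ is multiplication by a derivative.

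We write $e_\omega(u)=e^{i\omega\cdot u}$ and $\partial_v=v\cdot\nabla$, and $\mu(D)$ is the Fourier multiplier with symbol $\mu$. For an operator $T$ defined on $H^1$, $\|T\|\in[0,\infty]$ denotes its $L^2\to L^2$ norm. Constants $c,C$ and those implicit in $\lesssim$ depend only on $d$, unless stated otherwise.

## 3 Stability of the Warping Operator

The infinitesimal action of a sinusoidal displacement in direction $j$ is $e_\omega\partial_j$. We test an operator against these alone.

**Definition 1.** Let $a>0$ and $b\ge0$. A bounded operator $K$ has *wave bound* $(a,b)$ if it maps $H^1$ into itself, $\|K\|\le a$, and
$$\|[K,e_\omega\partial_j]\|\le a|\omega|+b\qquad(\omega\in\mathbb R^d,\ 1\le j\le d).\tag{2}$$
A wave bound for a warp $W$ means one for $I-W$.

For a warp with $m$ representers, each commutator in (2) has rank at most $2m$. The test is necessary for any estimate of the form (1).

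**Proposition 1.** *Let $K$ be bounded, and suppose that $\|[K,L_\tau]\|\le a\|\nabla\tau\|_\infty+b\|\tau\|_\infty$ for all smooth deformations, where $a>0$ and $b\ge0$. Then $K$ has wave bound $(\max\{2a,\|K\|\},2b)$. If $K$ has finite rank, then its range lies in $H^1$ and it has wave bound $(2a,2b)$.*

Our main result is a converse, up to a logarithm.

**Theorem 1.** *Let $K$ have wave bound $(a,b)$. Put $m=\operatorname{rank}K$ and $S=\max_j\|K\partial_j\|$, both possibly infinite. For $0<\epsilon\le1/2$ and every deformation with $\|\nabla\tau\|_\infty\le\epsilon$,*
$$\|[K,L_\tau]\|\le C_d\Big(a\,\epsilon\,\log\big(2+\min\{m,\ S/b,\ 1/\epsilon\}\big)+b\,\|\tau\|_\infty\Big),\tag{3}$$
*where $S/b=\infty$ if $b=0$.*

Simply expanding $\tau$ in plane waves would require an absolutely integrable Fourier transform of $\nabla\tau$. The proof instead localizes $K$ in space at scale $a/b$, which yields the first two terms in the minimum. For the third, we split $K$ into frequency bands and localize each band at about $1/\epsilon$ wavelengths. Only $O(\log(1/\epsilon))$ scales of $\tau$ then matter in each band, and the bands recombine without further loss. All proofs are in Appendix A.

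The term $S/b$ makes (1) a special case.

**Corollary 1.** *Let $K$ be bounded. If $K$ and $K^*$ map $L^2$ into $H^1$, with $\|\partial_jK\|,\|\partial_jK^*\|\le s$ for all $j$, then*
$$\|[K,L_\tau]\|\lesssim\|K\|\,\|\nabla\tau\|_\infty+s\|\tau\|_\infty.$$
*In particular, (1) holds for an integral operator whose kernel is bounded by one and $L_w$-Lipschitz in each variable on a bounded domain $\Omega$. This is so under either boundary convention: the kernel stays $L_w$-Lipschitz when extended by zero, or $u\mapsto u-\tau(u)$ maps $\Omega$ onto itself.*

The term $1/\epsilon$ covers operators of infinite rank with no smoothing property. For convolutions, one derivative of the symbol suffices, and the translation term disappears.

**Corollary 2.** *Let $K=\kappa(D)$, where the symbol $\kappa$ may be operator valued and $\|\kappa(\xi)\|\le1$. Suppose that $\kappa$ is locally Lipschitz away from $0$, with local constant at most $a/|\xi|$ for some $a\ge1$. If $\|\nabla\tau\|_\infty\le\epsilon\le1/2$, then*
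$$\|[K,L_\tau]\|\lesssim a\,\epsilon\log(1/\epsilon).$$

## 4 Optimality of the Logarithm

The logarithm in (3) is needed even for scalar feature maps, smooth representers and smooth deformations.

**Theorem 2.** *For each $d$ there are $c_d>0$ and $N_d\ge2$ such that the following hold with $\mathcal H=\mathbb R$.*

*(i) Let $N_d\le N\le1/\epsilon$. There is a warp $W$ with at most $N$ smooth representers, supported in a cube depending only on $d$, which has wave bound $(1,1)$ and satisfies $N^{c_d}\le S\le N$. For some smooth $\tau$ with $\|\tau\|_\infty,\|\nabla\tau\|_\infty\le\epsilon$,*
$$\|[W,L_\tau]\|\ge c_d\,\epsilon\log N.$$

*(ii) There is a single translation-invariant warp $W$ with wave bound $(1,0)$ such that, for every $0<\epsilon\le1/N_d$, some smooth $\tau$ with $\|\tau\|_\infty,\|\nabla\tau\|_\infty\le\epsilon$ satisfies*
$$\|[W,L_\tau]\|\ge c_d\,\epsilon\log(1/\epsilon).$$

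Consider all warps with at most $m$ representers and wave bound $(1,1)$, and all deformations with $\|\tau\|_\infty,\|\nabla\tau\|_\infty\le\epsilon$. Once $\min\{m,1/\epsilon\}\ge N_d$, Theorems 1 and 2 give
$$\sup_{W,\tau}\|[W,L_\tau]\|\asymp\epsilon\log\min\{m,1/\epsilon\}.$$

Part (i) also quantifies the gain over (1). The kernel of $I-W$ has $L_w|\Omega|\ge S\ge N^{c_d}$, whereas the constant in (3) is $O(\log N)$.

## 5 Application to Convolutional Kernel Networks

A warped CKN [1, 3] has the form
$$\Psi_n=A_n\,(W_nM_nP_nA_{n-1})\cdots(W_1M_1P_1A_0).$$
Here $A_k$ is Gaussian pooling at scale $\sigma_k$. The isometry $P_k$ extracts patches of radius at most $\varrho\,\sigma_{k-1}$. The map $M_k$ applies one non-expansive, norm-preserving kernel mapping at every location. Any $W_k$ may be the identity.

**Corollary 3.** *Suppose that $W_k$ has $m_k\le\infty$ representers and wave bound $(a_k,b_k)$. For every $C^1$ deformation with $\|\nabla\tau\|_\infty\le\epsilon\le1/2$,*
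$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le C_{d,\varrho}\Big[\Big(n+\sum_{k=1}^na_k\log(2+\min\{m_k,1/\epsilon\})\Big)\epsilon+\Big(\frac1{\sigma_n}+\sum_{k=1}^nb_k\Big)\|\tau\|_\infty\Big]\|x\|.$$

In particular, warps covered by Corollary 2 preserve the translation term $\|\tau\|_\infty/\sigma_n$ of the unwarped network.

## 6 Conclusion

Plane waves control the commutator of a warp with all Lipschitz deformations, up to a logarithm whose worst-case order we have determined. No integral kernel or bounded domain is needed. Our lower bounds concern this commutator, and we do not claim that Corollary 3 is optimal for the output of a whole network. We have also not optimized the dependence on $d$.

## A Proof

Besides the classical inequalities of Bernstein and Jackson, we use three published results.

**Fact 1** [11, Section 5]. Let $X_1,\dots,X_l$ be commuting bounded self-adjoint operators, let $F:\mathbb R^l\to\mathbb R$ be 1-Lipschitz, and let $T$ have finite rank. For $2\le p<\infty$, the Schatten norms satisfy
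$$\|[T,F(X_1,\dots,X_l)]\|_p\le C_l\,p\sum_i\|[T,X_i]\|_p.$$

**Fact 2** [7]. Suppose that a scalar symbol satisfies $|\partial^\gamma\sigma(\xi)|\le C_\gamma(1+|\xi|)^{1-|\gamma|}$ for all $\gamma$. Then $\|[\sigma(D),f]\|\le C\|\nabla f\|_\infty$ for bounded Lipschitz $f$, where $C$ depends only on $d$ and the $C_\gamma$. Tensoring with the identity extends this to $\mathcal H$-valued functions.

**Fact 3** [14, Theorem 2]. Let $q\ge3$ be an integer, let $R_j(t)=\prod_{i=1}^j(1+\cos q^it)$ with $R_0=1$, and let $\mathbb E$ be the mean over $[0,2\pi]$. There is an absolute constant $c_1>0$ such that $\mathbb E|\sum_jt_jR_j|\ge c_1\sum_j|t_j|$ for all finite real sequences $(t_j)$.

We also use two forms of the product rule. If $B$ is bounded and preserves $H^1$, and $f$ is bounded and Lipschitz, then on $H^1$
$$[B,f\partial_j]=[B\partial_j,f]-B(\partial_jf)+f[B,\partial_j],\tag{4}$$
$$[B,e_\omega\partial_j]=B\partial_je_\omega-e_\omega\partial_jB-i\omega_jBe_\omega.\tag{5}$$

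**Proof of Proposition 1.** A constant displacement $h$ gives
$$\|(L_h-I)Kg\|\le\|K\|\,\|(L_h-I)g\|+b|h|\,\|g\|.$$
By the difference-quotient characterization of $H^1$, the operator $K$ preserves $H^1$.

Let $v$ be $\cos(\omega\cdot u)$ or $\sin(\omega\cdot u)$ times the $j$-th coordinate vector. For $g\in H^1$ we have $t^{-1}[K,L_{tv}]g\to-[K,\partial_v]g$ as $t\to0$. Hence $\|[K,\partial_v]\|\le a|\omega|+b$, and adding the two cases gives (2) with constants $(2a,2b)$.

If $K$ has finite rank, then $K(H^1)$ is dense in the finite-dimensional range, and so equals it. The range therefore lies in $H^1$, and both $\partial_jK$ and $K\partial_j=\partial_jK+[K,\partial_j]$ are bounded. Divide (5) by $|\omega|$ and let $\omega\to\infty$ along the $j$-th axis. This gives $\|K\|\le2a$. □

The proof of Theorem 1 needs two lemmas. The first passes from infinitesimal to finite deformations.

**Lemma 1.** *Let $B$ preserve $H^1$, with $\|B\|\le\alpha$ and $\|[B,\partial_j]\|\le\beta$. Suppose that $\|[B\partial_j,f]\|\le\alpha\|\nabla f\|_\infty+\beta\|f\|_\infty$ for all $j$ and all real bounded Lipschitz $f$. Then*
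$$\|[B,L_\tau]\|\lesssim\alpha\|\nabla\tau\|_\infty+\beta\|\tau\|_\infty.$$

*Proof.* For $0\le t\le1$ put $U_t=L_{t\tau}$ and $v_t=\tau\circ(\mathrm{id}-t\tau)^{-1}$. Then $\|v_t\|_\infty=\|\tau\|_\infty$ and $\|\nabla v_t\|_\infty\le2\|\nabla\tau\|_\infty$. The operators $U_t^{\pm1}$ preserve $H^1$ and are strongly continuous on $L^2$. A change of variables gives $\|U_t\|\le2^{d/2}$ and $\|U_t^{-1}\|\le(3/2)^{d/2}$.

For $g\in H^1$, the chain rule gives $\frac d{dt}U_tg=-U_t\partial_{v_t}g$ in $L^2$. The identity $U_s^{-1}-U_t^{-1}=-U_s^{-1}(U_s-U_t)U_t^{-1}$ then gives $\frac d{dt}U_t^{-1}g=\partial_{v_t}U_t^{-1}g$. Since $B$ preserves $H^1$,
$$\tfrac d{dt}\,U_tBU_t^{-1}g=U_t[B,\partial_{v_t}]U_t^{-1}g.$$
Apply the mean value inequality and multiply on the right by $U_1$, to obtain
$$\|[B,L_\tau]\|\le6^{d/2}\sup_t\|[B,\partial_{v_t}]\|.\tag{6}$$
Now apply (4) to each component of $v_t$. □

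The second lemma concerns a continuous form of the IMS localization used for Schrödinger operators. Fix a real smooth $\zeta$ supported in $[-1,1]^d$ with $\int\zeta^2=1$. At scale $r>0$, put $\zeta_y(u)=r^{-d/2}\zeta((u-y)/r)$. For bounded $T$ define
$$\mathcal E_rT=\int\zeta_yT\zeta_y\,dy=\int e_\xi Te_{-\xi}\,d\rho_r(\xi),\qquad d\rho_r=(2\pi)^{-d}|\widehat{\zeta_0}(\xi)|^2d\xi.\tag{7}$$
The two weak integrals agree by Plancherel's theorem in $y$. The measure $\rho_r$ is a probability measure with all moments finite, and $\int r|\xi|\,d\rho_r\lesssim1$. Since $\int\zeta_y^2\,dy=1$, Cauchy–Schwarz gives
$$\|[\mathcal E_rT,f]\|\le\sup_y\|[T,f_y]\|\quad\text{whenever }f_y=f\text{ on }\operatorname{supp}\zeta_y.\tag{8}$$

**Lemma 2.** *Let $T$ be bounded, let $\eta>0$, and suppose that $\|[T,e_\omega]\|\le\eta$ for $|\omega|\le1/r$. For real bounded Lipschitz $f$:*

*(i) $\|T-\mathcal E_rT\|\lesssim\eta$.*

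*(ii) $\|[\mathcal E_rT,f]\|\lesssim r\eta\,\log\big(2+\min\{\operatorname{rank}T,\|T\|/\eta\}\big)\|\nabla f\|_\infty$.*

*(iii) If $T\partial_j$ is bounded, then $\|[(\mathcal E_rT)\partial_j-\mathcal E_r(T\partial_j),f]\|\lesssim\|T\|\,\|\nabla f\|_\infty$.*

*Proof.* (i) Write $e_\xi$ as a product of $\lceil r|\xi|\rceil$ waves of frequency at most $1/r$. The Leibniz rule gives
$$\|[T,e_\xi]\|\le(1+r|\xi|)\eta.\tag{9}$$
Integrate this against $\rho_r$ and use (7).

(ii) By dilation and homogeneity, assume $r=1$ and $\|\nabla f\|_\infty\le1$. In (8) take $f_y(u)=f(y+\Lambda(u-y))$, where $\Lambda$ applies $\arcsin\circ\sin$ to each coordinate. This function is 1-Lipschitz and $2\pi$-periodic in every variable. It thus suffices to bound $\|[T,f]\|$ for such periodic $f$. Subtracting a constant, we may assume $\|f\|_\infty\lesssim1$.

Suppose first that $T$ has rank $m$, with $1\le m<\infty$. Comparing arcs with chords and taking a Lipschitz extension, we can write
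$$f(u)=F(\cos u_1,\sin u_1,\dots,\cos u_d,\sin u_d),$$
where $F$ is $\frac\pi2$-Lipschitz on $\mathbb R^{2d}$. The commutators of $T$ with $\cos u_j$ and $\sin u_j$ have norm at most $\eta$ and rank at most $2m$. Fact 1 with $p=2+\log(2m)$ gives
$$\|[T,f]\|\le\|[T,f]\|_p\lesssim p\,(2m)^{1/p}\eta\lesssim\eta\log(2+m).$$

For the other bound, we first show that a trigonometric polynomial $Q$ of degree at most $\nu\ge1$ in each variable satisfies
$$\|[T,Q]\|\lesssim\nu\eta\|Q\|_\infty.\tag{10}$$
By (9) and part (i) at scale $1/\nu$, we have $\|T-\mathcal E_{1/\nu}T\|\lesssim\nu\eta$. Fix $\chi\in C_c^\infty$ equal to one on $[-1,1]^d$, and put $Q_y=\chi(\nu(\cdot-y))Q$. Bernstein's inequality gives $|\partial^\gamma Q_y|\lesssim\nu^{|\gamma|}\|Q\|_\infty$ for $|\gamma|\le d+2$. Consequently
$$|\widehat{Q_y}(\xi)|\lesssim\nu^{-d}(1+|\xi|/\nu)^{-d-2}\|Q\|_\infty.$$
Fourier inversion and (9) yield $\|[T,Q_y]\|\lesssim\nu\eta\|Q\|_\infty$. Together with (8) at scale $1/\nu$, this proves (10).

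By Jackson's theorem there are trigonometric polynomials $Q^{(k)}$ of degree at most $2^k$ with $\|f-Q^{(k)}\|_\infty\lesssim2^{-k}$. Apply (10) to $Q^{(0)}$ and to the successive differences, and bound the remainder trivially:
$$\|[T,f]\|\lesssim(k+1)\eta+2^{-k}\|T\|.$$
Choose $k=\lceil\log_2(2+\|T\|/\eta)\rceil$.

(iii) The difference $(\mathcal E_rT)\partial_j-\mathcal E_r(T\partial_j)$ equals $-\int\zeta_yT(\partial_j\zeta_y)\,dy$. In its commutator with $f$, we may replace $f$ by $f-f(y)$ under the integral. On $\operatorname{supp}\zeta_y$ this function is at most $\sqrt d\,r\|\nabla f\|_\infty$ in modulus. Since $\int(\partial_j\zeta_y)^2dy\lesssim r^{-2}$, Cauchy–Schwarz gives the claim. □

**Proof of Theorem 1.** We may assume $b>0$, because the case $b=0$ follows by letting $b\downarrow0$. By (2) and (4),
$$\|K\|\le a,\qquad\|[K,\partial_j]\|\le b,\qquad\|[K\partial_j,e_\omega]\|\lesssim a|\omega|+b.\tag{11}$$

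*Step 1: the terms $m$ and $S/b$.* If $m<\infty$, then $S<\infty$, as in the proof of Proposition 1. So in this step we may assume that $T=K\partial_j$ is bounded. It has rank at most $m$ and norm at most $S$. Apply Lemma 2(i) and (ii) with $r=a/b$ and $\eta=Cb$:
$$\begin{aligned}\|[T,f]\|&\le2\|T-\mathcal E_rT\|\,\|f\|_\infty+\|[\mathcal E_rT,f]\|\\&\lesssim b\|f\|_\infty+a\log(2+\min\{m,S/b\})\|\nabla f\|_\infty.\end{aligned}$$
Lemma 1 now gives (3) with $\min\{m,S/b\}$ inside the logarithm. This step used the wave bound only through (11).

It remains to prove, without any assumption on $m$ or $S$, that
$$\|[K,L_\tau]\|\lesssim\Theta:=a\epsilon\log(2+1/\epsilon)+b\|\tau\|_\infty.$$

*Step 2: reduction to frequency bands.* Put $\nu_k=2^kb/(a\epsilon)$ for $k\ge0$. Take a real smooth dyadic partition $\sum_{k\ge0}\psi_k^2=1$. Here $\psi_0$ is a fixed compactly supported function of $\xi/\nu_0$, and for $k\ge1$, $\psi_k$ is a fixed function of $\xi/\nu_k$ supported in an annulus. Take $\tilde\psi_k$ of the same form, with values in $[0,1]$ and equal to one on $\operatorname{supp}\psi_k$. Define
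$$K_k=K\tilde\psi_k(D),\qquad\mathbf K=\bigoplus_kK_k,\qquad Jg=(\psi_k(D)g)_{k\ge0}.$$
The map $J:L^2\to\ell^2(L^2)$ is an isometry, and
$$K-J^*\mathbf KJ=\sum_k[K,\psi_k(D)]\,\psi_k(D).$$
For a constant displacement $h$, (6) gives $\|[K,L_h]\|\lesssim b|h|$. Integrating against the convolution kernel of $\psi_k(D)$ yields $\|[K,\psi_k(D)]\|\lesssim b/\nu_k=2^{-k}a\epsilon$. Hence
$$\|K-J^*\mathbf KJ\|\lesssim a\epsilon.\tag{12}$$

Next consider a finite sum $B=\sum_k\pm\psi_k(D)$. It has norm $O(1)$ and commutes with derivatives. After dilating to $\nu_0=1$, the symbols of $B\partial_j$ satisfy the hypothesis of Fact 2, uniformly in the signs and in the number of terms. The resulting estimate $\|[B\partial_j,f]\|\lesssim\|\nabla f\|_\infty$ is invariant under this dilation. Lemma 1 therefore gives $\|[B,L_\tau]\|\lesssim\epsilon$.

Average $\|[B,L_\tau]g\|^2$ and $\|[B,L_\tau]^*g\|^2$ over independent signs, and let the number of terms grow. We obtain
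$$\sum_k\|[\psi_k(D),L_\tau]g\|^2+\sum_k\|[\psi_k(D),L_\tau]^*g\|^2\lesssim\epsilon^2\|g\|^2.$$
With $L_\tau$ acting componentwise on $\ell^2(L^2)$, this says that $JL_\tau-L_\tau J$ and $J^*L_\tau-L_\tau J^*$ have norm $O(\epsilon)$. Now
$$[J^*\mathbf KJ,L_\tau]=J^*\mathbf K(JL_\tau-L_\tau J)+J^*[\mathbf K,L_\tau]J+(J^*L_\tau-L_\tau J^*)\mathbf KJ.$$
Since $\|\mathbf K\|\le a$, this identity and (12) imply
$$\|[K,L_\tau]\|\lesssim a\epsilon+\sup_k\|[K_k,L_\tau]\|.\tag{13}$$

*Step 3: the bands inherit (11).* For a scalar symbol $\mu\in C_c^\infty$, the Leibniz rule gives
$$[K\partial_j\mu(D),e_\omega]=[K\partial_j,e_\omega]\mu(D)+K\big([\partial_j\mu(D),e_\omega]-i\omega_je_\omega\mu(D)\big).$$
The commutator of a multiplier with $e_\omega$ has norm at most $|\omega|$ times the Lipschitz constant of its symbol. Thus
$$\|[K\partial_j\mu(D),e_\omega]\|\lesssim(a|\omega|+b)\sup_\xi\big(|\mu(\xi)|+|\xi|\,|\nabla\mu(\xi)|\big).\tag{14}$$
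Take $\mu=\tilde\psi_k$, and note that $[K_k,\partial_j]=[K,\partial_j]\tilde\psi_k(D)$. It follows that every $K_k$ satisfies (11), uniformly in $k$. Moreover, $\|K_k\partial_j\|\lesssim a\nu_k$.

For $k=0$ we have $a\nu_0/b=1/\epsilon$, so Step 1 gives $\|[K_0,L_\tau]\|\lesssim\Theta$.

*Step 4: the bands with $k\ge1$.* Write $\tilde\psi_k(D)=\sum_j\partial_j\mu_j(D)$, where $\mu_j(\xi)=-i\xi_j\tilde\psi_k(\xi)/|\xi|^2$. Then (14) gives
$$\|[K_k,e_\omega]\|\lesssim(a|\omega|+b)/\nu_k.$$
Set $r=1/(\epsilon\nu_k)$, so that $a/r=2^kb\ge b$. For $|\omega|\le1/r$ we obtain
$$\|[K_k,e_\omega]\|\lesssim a\epsilon,\qquad\|[K_k\partial_j,e_\omega]\|\lesssim a/r.$$

Let $B_k=\mathcal E_rK_k$. The first inequality and Lemma 2(i) give $\|K_k-B_k\|\lesssim a\epsilon$. By the second formula in (7), $B_k$ preserves $H^1$, has norm at most $a$, and satisfies $[B_k,\partial_j]=\mathcal E_r[K_k,\partial_j]$. The last operator has norm at most $b$.

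Apply Lemma 2(ii) to $T=K_k\partial_j$ with $\eta=Ca/r$, for which $\|T\|/\eta\lesssim r\nu_k=1/\epsilon$. Combining this with Lemma 2(iii) for $K_k$ gives
$$\|[B_k\partial_j,f]\|\lesssim a\log(2+1/\epsilon)\|\nabla f\|_\infty.$$
Lemma 1 yields $\|[B_k,L_\tau]\|\lesssim\Theta$, and hence $\|[K_k,L_\tau]\|\lesssim\Theta$, uniformly in $k$. Substituting into (13) finishes the proof. □

**Proof of Corollary 1.** We may assume $K\ne0$. By (5), $K$ has wave bound $(\|K\|,2s)$. Since $S\le s$, the logarithm in (3) is bounded, which proves the first claim.

Suppose the kernel stays Lipschitz when extended by zero. Schur's test gives
$$\|(L_h-I)K\|\le L_w|h|\big(|\Omega|\,|\Omega\cup(\Omega+h)|\big)^{1/2},$$
and likewise for $K^*$. Letting $h\to0$, we can take $s=L_w|\Omega|$, and (1) follows.

Under the other convention, extend the kernel by Whitney's Lipschitz extension and multiply by a fixed cutoff. The extended operator has norm at most $C_\Omega$ and $s\le C_\Omega(1+L_w)$. Compose $\tau$ with the projection onto the closed convex hull of $\Omega$. This leaves $\tau$ unchanged on $\Omega$ and increases neither of its norms.

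Because $\mathrm{id}-\tau$ preserves the bounded set $\Omega$, we have $\inf_\Omega\tau_j\le0\le\sup_\Omega\tau_j$ for every $j$. So the modified map satisfies $\|\tau\|_\infty\le C_\Omega\|\nabla\tau\|_\infty$. Apply the first claim and compress to $L^2(\Omega,\mathcal H)$, whose projection commutes with $L_\tau$. This gives (1). □

**Proof of Corollary 2.** On the Fourier side,
$$\|[\kappa(D),e_\omega\partial_j]\|\le\sup_\xi|\xi|\,\|\kappa(\xi+\omega)-\kappa(\xi)\|.\tag{15}$$
The expression under the supremum is at most $2a|\omega|$ when $|\omega|\le|\xi|/2$, and at most $4|\omega|$ otherwise. So $(4a,0)$ is a wave bound, and Theorem 1 applies. □

**Proof of Theorem 2.** Let $q>24$ be an absolute integer, fixed in Step 1. For $\ell\ge1$ put $\lambda=2q^\ell$, and for $\alpha\in\{0,1\}^\ell$ define
$$k_\alpha=\lambda+\sum_{j=1}^\ell\alpha_jq^j,\qquad w_\alpha=\lambda+\sum_{j=1}^\ell(-1)^j\alpha_jq^j.$$
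The $k_\alpha$ are distinct integers in $[\lambda,7\lambda/4]$, and $w_\alpha\in[\lambda/4,7\lambda/4]$. Considering the largest index at which $\alpha$ and $\beta$ differ shows that $|w_\alpha-w_\beta|\le2|k_\alpha-k_\beta|$.

*Step 1: the deformation.* We claim that there is a smooth real $2\pi$-periodic function $f$, with $|f'|\le1$ and $|f|\le\pi$, whose Fourier coefficients satisfy
$$|\Gamma|\gtrsim\ell,\qquad\Gamma:=2^{-\ell}\sum_{\alpha,\beta}\hat f(k_\alpha-k_\beta)(w_\alpha-w_\beta).\tag{16}$$

Let $\mathcal D$ be the linear map that multiplies the exponential of frequency $\sum_j\delta_jq^j$, with $\delta_j\in\{0,\pm1\}$, by $i\sum_j(-1)^j\delta_jq^j$. It differentiates a Riesz product factor by factor, attaching the sign $(-1)^j$ to the derivative of factor $j$. Since $R_\ell(t)=2^{-\ell}\sum_{\alpha,\beta}e^{i(k_\alpha-k_\beta)t}$, we have $|\Gamma|=|\mathbb E(f\,\mathcal DR_\ell)|$.

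Put $\Delta_j=R_j-R_{j-1}=R_{j-1}\cos q^jt$ and $G=\sum_{j=1}^\ell(-1)^j\Delta_j$. Then
$$\mathcal DR_\ell=G'+\sum_{j=1}^\ell E_j,\qquad E_j=\mathcal D\Delta_j-(-1)^j\Delta_j'.$$
In $E_j$ the derivative of the last factor cancels. Every product of distinct factors $1+\cos q^it$ is nonnegative with mean one, so
$$\mathbb E|E_j|\le2\sum_{i<j}q^i\le\frac{2q^j}{q-1}.$$
All frequencies of $E_j$ exceed $q^j/2$ in modulus. By Jackson's theorem, a periodic 1-Lipschitz $f$ is within $O(q^{-j})$ of a trigonometric polynomial of degree at most $q^j/2$. Hence $|\mathbb E(fE_j)|\le C_0/q$, with $C_0$ absolute.

Fact 3 gives $\mathbb E|G|\ge2c_1\ell$, and $\mathbb EG=0$. Define the periodic function $f$ by $f(0)=0$ and
$$f'=-\tfrac12(\operatorname{sgn}G-\mathbb E\operatorname{sgn}G).$$
Then $|f'|\le1$, $|f|\le\pi$, and $\mathbb E(fG')=\frac12\mathbb E|G|\ge c_1\ell$. Fixing $q\ge2C_0/c_1$ gives $|\Gamma|\ge c_1\ell/2$. A sufficiently fine mollification of $f$ proves the claim.

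*Step 2: the symbol.* Define
$$F_\ell(t)=\tfrac14\max_\alpha\,(w_\alpha-2|t-k_\alpha|)_+.$$
This function is nonnegative and $\frac12$-Lipschitz. It is supported in $[\lambda/8,3\lambda]$ and satisfies $F_\ell(k_\alpha)=w_\alpha/4$. Since $q>24$, the supports for different $\ell$ are disjoint.

For part (i) let $F=F_\ell$, and for part (ii) let $F=\sum_{l\ge1}F_l$. In both cases $F$ is $\frac12$-Lipschitz and vanishes near $0$. Put
$$\kappa(\xi)=F(|\xi|)/|\xi|\in[0,\tfrac12],\qquad K=\kappa(D).$$
With $t=|\xi|$ and $t'=|\xi+\omega|$,
$$t\,|\kappa(\xi+\omega)-\kappa(\xi)|=|F(t')-F(t)-(t'-t)\kappa(\xi+\omega)|\le|\omega|.$$
By (15), $K$ has wave bound $(1,0)$. The same inequality shows that $\sigma(\xi)=\xi_1\kappa(\xi)$ is $\frac32$-Lipschitz.

*Step 3: the signal.* Regard $f$ as a function of $u_1$, and let $\mathbf e_1$ be the first coordinate vector. Using the windows in (7) with $r=1$, define
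$$g_s(u)=\zeta_{s\mathbf e_1}(u)\,2^{-\ell/2}\sum_\alpha e^{ik_\alpha u_1},\qquad0\le s\le2\pi.$$
These functions are supported in $[-8,8]^d$. Parseval's identity gives $\|g_s\|\lesssim1$ and $\|g_s\|_{H^2}\lesssim\lambda^2$.

Expand $f$ in its Fourier series inside $\langle[K\partial_1,f]g_s,g_s\rangle$. Averaging over $s$ removes every term whose frequencies do not match, and leaves
$$\mathbb E_s\langle[K\partial_1,f]g_s,g_s\rangle=i\,2^{-\ell}\sum_{\alpha,\beta}\hat f(k_\alpha-k_\beta)(\sigma_\alpha-\sigma_\beta),\qquad\sigma_\alpha=\int\sigma(k_\alpha\mathbf e_1+\xi)\,d\rho_1(\xi).$$
Since $\sigma$ is Lipschitz, $|\sigma_\alpha-w_\alpha/4|\lesssim1$. The matrix $(\hat f(k_\alpha-k_\beta))_{\alpha,\beta}$ is a compression of multiplication by $f$, so its norm is at most $\pi$. The average therefore equals $i\Gamma/4+O(1)$. By (4) and (16), some $g=g_s$ satisfies
$$|\langle[K,f\partial_1]g,g\rangle|\ge c\ell-C.$$

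Let $\tau(u)=\frac\epsilon\pi f(u_1)\mathbf e_1$, so that $\|\tau\|_\infty,\|\nabla\tau\|_\infty\le\epsilon$. Taylor's formula gives $\|L_\tau x-x+\partial_\tau x\|\lesssim\epsilon^2\|x\|_{H^2}$. Applying it to $x=g$ and $x=Kg$, we obtain
$$|\langle[K,L_\tau]g,g\rangle|\ge\epsilon(c\ell-C)\qquad\text{whenever }\lambda^2\le1/\epsilon.\tag{17}$$

For part (ii), $K$ does not depend on $\ell$. The operator $W=I-K$ is a translation-invariant warp, with $\Sigma=W^{-2}-I$. Choosing the largest $\ell$ with $\lambda^2\le1/\epsilon$ in (17) proves (ii).

*Step 4: finitely many representers.* Now let $F=F_\ell$. Fix $\theta\in C_c^\infty$ with $0\le\theta\le1$, $|\nabla\theta|\le1$, and $\theta=1$ on $[-9,9]^d$. We have
$$[\theta K\theta,e_\omega\partial_j]=\theta[K,e_\omega\partial_j]\theta-\theta Ke_\omega(\partial_j\theta)-e_\omega(\partial_j\theta)K\theta,$$
so $\theta K\theta$ has wave bound $(1,1)$. Also $\theta=1$ on the supports of $g$, $L_\tau g$ and $L_\tau^*g$. Thus (17) holds with $\theta K\theta$ in place of $K$.

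Write
$$\theta K\theta=(2\pi)^{-d}\int\kappa(\xi)\,(\theta e_\xi)\otimes(\theta e_\xi)\,d\xi.$$
The integrand vanishes for $|\xi|>3\lambda$, and is $O(\lambda)$-Lipschitz in $\xi$ for the $L^2\to H^1$ operator norm. Let $K^\sharp$ be the Riemann sum on the grid $\delta\mathbb Z^d$, where $\delta$ is a sufficiently small constant times $\lambda^{-d-1}$. Then $E=K^\sharp-\theta K\theta$ is self-adjoint, and $\|E\|_{L^2\to H^1}\le1/4$. By (5), $E$ has wave bound $(\frac14,\frac12)$, and Corollary 1 gives $\|[E,L_\tau]\|\lesssim\epsilon$.

The operator $K^\sharp$ is positive semidefinite, and it is real because $\kappa$ is even. Its norm is at most $3/4$ and its rank is $O(\lambda^{d(d+2)})$. Put $W=I-K^\sharp/2$. Then $W^{-2}-I$ is positive semidefinite and has the same range as $K^\sharp$. Its spectral decomposition exhibits $W$ as a warp with $O(\lambda^{d(d+2)})$ real smooth representers, supported in $\operatorname{supp}\theta$. This warp has wave bound $(1,1)$, and
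$$\|[W,L_\tau]\|\ge\epsilon(c\ell-C)\qquad\text{whenever }\lambda^2\le1/\epsilon.$$

The quantity $S$ for $I-W$ satisfies $S\lesssim\lambda$, because $F\le\lambda$. Testing on $x=\zeta_0e^{i\lambda u_1}$ gives $\langle\theta K\theta\partial_1x,x\rangle=i\lambda/4+O(1)$, so $S\gtrsim\lambda$ for large $\ell$.

Finally, choose the largest $\ell$ with $C'\lambda^{d(d+2)}\le N$, where $C'\ge1$ dominates the constants in the upper bounds on the rank and on $S$. Then the rank and $S$ are at most $N$, and $\lambda^2\le N\le1/\epsilon$. For sufficiently large $N$, maximality gives $\ell\gtrsim\log N$ and $S\ge N^{c_d}$. This proves (i). □

**Proof of Corollary 3.** We use the telescoping argument of [1, Lemma 1] and [3]. The layer $\Phi_k=W_kM_kP_kA_{k-1}$ is non-expansive and fixes $0$. Since $M_k$ commutes with $L_\tau$,
$$\|\Phi_k(L_\tau x)-L_\tau\Phi_k(x)\|\le\big(\|[P_kA_{k-1},L_\tau]\|+\|[W_k,L_\tau]\|\big)\|x\|.$$
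Moving $L_\tau$ through the layers one at a time gives
$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le\Big(\sum_{k=1}^n\big(\|[P_kA_{k-1},L_\tau]\|+\|[W_k,L_\tau]\|\big)+\|[A_n,L_\tau]\|+\|L_\tau A_n-A_n\|\Big)\|x\|.$$
Under the assumptions of Section 5, it is proved in [3] that $\|[P_kA_{k-1},L_\tau]\|$ and $\|[A_n,L_\tau]\|$ are at most $C_{d,\varrho}\|\nabla\tau\|_\infty$, and that $\|L_\tau A_n-A_n\|\le C_d\|\tau\|_\infty/\sigma_n$. Theorem 1 bounds the remaining terms. □
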